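# Bottleneck Meets Invariance in Kernel Feature Learning: When Do Stationary Points Discard Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression with learned feature weights is a basic model of nonlinear feature learning. Its predictive stationary points are known to give zero weight to independent Gaussian noise variables. Does this follow from independence alone, or does the law of the noise matter? We show that the law matters. For the Gaussian kernel, two noise variables suffice to create a local minimizer that keeps both. For the Laplace and Gaussian kernels alike, one-hot categorical noise creates a stationary point that keeps every noise variable and has arbitrarily small loss. A barrier of constant height separates it from all noise-free weights, and a variance bottleneck does not remove the barrier. On the positive side, the known guarantee extends from Gaussian to all self-decomposable noise. Finally, we combine the bottleneck with an invariance, obtained by making the kernel doubly stochastic. Every stationary point of the resulting objective discards every independent noise of finite variance, at all positive regularization strengths.

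## 1 Introduction

A learned representation should ignore inputs that are unrelated to the task. If it does not, the predictor can break when those inputs change. Kernel methods with learned feature weights are a standard way to obtain such representations (Weston et al., 2000; Grandvalet and Canu, 2002; Allen, 2013). They have also become a model for feature learning in deep networks (Radhakrishnan et al., 2024; Li and Ruan, 2025a).

The training objective is not convex, so guarantees for its global minimizers say little about what optimization finds. Ruan et al. (2025) proved a guarantee for *stationary points*: those with any predictive power discard the noise variables, provided the noise is Gaussian. Their result for global minimizers needs no such proviso. This leaves open whether stationary points discard arbitrary independent noise, such as categorical, bounded or multimodal variables.

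**Our contributions.** We answer this question in the negative and give a remedy. The remedy adapts the main idea of Ahuja et al. (2021) on out-of-distribution generalization. There, an invariance constraint leaves a set of equally good predictors. A bottleneck then selects the one free of spurious noise, since independent noise strictly increases entropy and variance.

We find that the kernel objective lacks the first of these two ingredients. Its fit depends on the noise weights in a non-monotone way, which creates traps (Theorems 2 and 3). We identify broad conditions under which no trap exists (Theorem 4). We then restore invariance by normalizing the kernel, after which a bottleneck of any strength removes all independent noise (Theorem 5). Table 1 summarizes the results.

| Independent noise | Kernel | Ridge | Ridge + bottleneck | Invariance + bottleneck |
|---|---|---|---|---|
| Gaussian | both | ✓ [Thm 1, known] | ✓ [Thm 4] | ✓ [Thm 5] |
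| Self-decomposable | both | ✓ [Thm 4] | ✓ [Thm 4] | ✓ [Thm 5] |
| Independent coordinates | Laplace | ✓ [Thm 4] | ✓ [Thm 4] | ✓ [Thm 5] |
| Arbitrary, two variables | Gaussian | ✗ [Thm 2] | ✗ [Thm 2] | ✓ [Thm 5] |
| Arbitrary, binary | both | ✗ [Thm 3] | ✗ [Thm 3] | ✓ [Thm 5] |

*Table 1: Does every predictive stationary point discard the noise? A cross means that a counterexample exists.*

## 2 Kernel feature learning and denoising: background & question

**Background.** Let $X\in\mathbb R^d$ and $Y\in\mathbb R$ have finite second moments. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\exp(-\|x-x'\|_p^p)$. The case $p=1$ is the Laplace kernel and $p=2$ is the Gaussian kernel. For feature weights $\beta\in\mathbb R^d$ and a ridge parameter $\lambda>0$, define

$$J(\beta)=\min_{f\in\mathcal H}\ \mathbb E\big(Y-f(\beta\circ X)\big)^2+\lambda\|f\|_{\mathcal H}^2, \tag{1}$$

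where $\circ$ is the coordinatewise product. Ahuja et al. (2021) use the variance of a representation as a tractable bottleneck. Here this gives

$$J_\gamma(\beta)=J(\beta)+\gamma V(\beta),\qquad V(\beta)=\sum_j\beta_j^2\,\mathsf{Var}(X_j),\qquad \gamma\ge0. \tag{2}$$

A point $\beta$ is *stationary* for an objective $G$ if

$$\liminf_{s\downarrow0}\frac{G(\beta+sv)-G(\beta)}{s}\ge0\quad\text{for every }v.$$

It is *predictive* if $J(\beta)<\mathbb EY^2$, which is equivalent to $\mathbb E[Y\mid\beta\circ X]\neq0$.

**Assumption 1. Independent noise.** The input splits as $X=(Z,W)$, where $W$ is independent of $(Z,Y)$ and no coordinate of $W$ is almost surely constant.

We make this assumption throughout and write $\beta=(\beta_Z,\beta_W)$. The coordinates of $W$ may depend on each other. A point *discards the noise* if $\beta_W=0$.

**Theorem 1** (Informal; Ruan et al., 2025). *If $\mathbb E[Y\mid X]\ne0$, every global minimizer of $J$ discards the noise. If $W$ is Gaussian, so does every predictive stationary point.*

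**Understanding the gap: one jump vs. a small step.** Averaging a predictor over $W$ lowers both its risk and its norm. Jumping to $\beta_W=0$ therefore always helps. Stationarity asks whether a *small* change helps, and that is a different question.

The reason is that $\mathcal H$ contains no nonzero constant. When $\beta_W\neq0$, the predictor must spend norm to be flat along the noise. How much it spends depends on how the geometry of the noise fits the kernel.

## 3 Denoising theory beyond Gaussian noise

**A two-dimensional example.** Take the Gaussian kernel, and let $W$ be uniform on the eight points

$$A_\eta=\{(\pm1,0),(0,\pm1)\}\cup\Big\{\tfrac{1+\eta}{\sqrt2}(\pm1,\pm1)\Big\},$$

with $\eta>0$ small. At moderate equal weights, these points look like a circle, and a single Gaussian bump is already constant on a circle. At much smaller weights the difference between the two radii matters. Being constant then requires cancelling the curvature of the bump, which costs extra norm. So shrinking the weights first makes the objective worse.

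**Theorem 2. Failure with two noise variables.** *Let $p=2$, $Z\sim\mathcal N(0,1)$ and $Y=e^{-Z^2}$. There is $\eta>0$ such that, with $W$ uniform on $A_\eta$ and every sufficiently small $\lambda$, $J$ has a predictive local minimizer with no zero coordinate. For each such $\lambda$, this remains true after adding a sufficiently small independent Gaussian to $W$, and for $J_\gamma$ with sufficiently small $\gamma$.*

This local minimum is shallow, and the example uses the smoothness of the Gaussian kernel. The next construction has neither weakness.

**Assumption 2. One-hot noise with missing values.** There are eleven categorical variables. Variables $1,\dots,7$ have $n$ categories each, and variables $8,\dots,11$ have $n^2$ each. The set of variables that are present is $P=S\cup T$, with $S\subseteq\{1,\dots,7\}$ and $T\subseteq\{8,\dots,11\}$. It is uniform over all such sets with

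$$(|S|,|T|)\in\{(0,4),(1,4),(3,3),(7,0)\}.$$

Categories $i_1,\dots,i_{11}$ are drawn uniformly, independently of each other and of $P$. The noise is $W_{k,i}=\mathbf 1\{k\in P,\ i_k=i\}$.

**Theorem 3. Impossibility of guaranteed denoising.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $p\in\{1,2\}$, $Z\sim\mathcal N(0,1)$ and $Y=g(Z)$, with $\mathbb EY=0$ and $\mathbb EY^2=1$. Fix $\epsilon\in(0,c)$ and $\gamma\in[0,\epsilon/24]$. For every sufficiently small $\lambda$, if $W$ follows Assumption 2 with $n=\lceil\lambda^{-2/3}\rceil$, then $J_\gamma$ has a stationary point $\beta^\dagger$ such that:*

- ***The noise is kept.** No coordinate of $\beta^\dagger$ is zero, and $J_\gamma(\beta^\dagger)\le\epsilon$.*
- ***There is a barrier.** Every continuous path from $\beta^\dagger$ to a point with $\beta_W=0$ contains a point with $J_\gamma\ge c$.*
- ***The predictor fails under shift.** If $W$ is set to the all-ones vector at test time, the predictor fitted at $\beta^\dagger$ has risk at least $(1-\epsilon)^2$.*

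All proofs are in the Appendix. The idea behind Theorem 3 is as follows. For this range of $\lambda$, the predictor can afford terms that are additive in the seven small variables, and nothing more. Suppose each present variable multiplies the kernel by $1/2$. Then

$$2^{4-|S|-|T|}(1+|S|)=1 \tag{3}$$

on all four types of pattern, so an affordable function is exactly constant on the noise. At nearby weights there is no such identity.

**Significance of Theorem 3.** Independence does not suffice for Theorem 1, for either kernel. The training loss gives no warning, because it is close to zero at $\beta^\dagger$. Gradient flow started near $\beta^\dagger$ can never reach noise-free weights. The bottleneck does not cure this. Multiplying $Y$ by $a$ multiplies $J$ by $a^2$, so Theorems 2 and 3 give counterexamples for every fixed $\gamma$.

We next ask which noise laws are safe. A random vector $W$ is *self-decomposable* if, for each $s>0$, it has the law of $e^{-s}W+U_s$ for some $U_s$ independent of $W$. This class contains the Gaussian, Laplace, gamma, logistic, Student and log-normal laws. It is closed under linear maps and independent concatenation (Sato, 1999, §15).

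**Theorem 4. Sufficient conditions for denoising.** *Let $\lambda>0$ and $\gamma\ge0$, and let $\beta$ be a predictive stationary point of $J_\gamma$.*

- ***Self-decomposable noise.** If $W$ is self-decomposable, then $\beta_W=0$.*
- ***Independent coordinates.** If $p=1$ and a noise coordinate $X_j$ is independent of the other noise coordinates, then $\beta_j=0$, whatever the law of $X_j$.*

**Significance of Theorem 4.** The first part isolates the property of Gaussian noise that matters: a small amount of it can be split off and averaged out. The second part shows that dependence among the noise coordinates is essential to Theorem 3 for the Laplace kernel. Both conditions concern variables that the learner has not yet identified, so we would like an objective that needs neither.

## 4 The bottleneck meets invariance

**Why is a bottleneck not enough?** A bottleneck breaks ties. In (2), noisy and noise-free weights are not tied, because the fit changes with $\beta_W$. Theorem 3 shows that this change can outweigh the penalty.

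**Why invariance?** Suppose the constant function were an eigenfunction of the kernel operator of the noise, with eigenvalue one. Then being flat along the noise would cost nothing, at every $\beta_W$. The fit would not depend on $\beta_W$, and the barrier would vanish.

**Why both?** Invariance alone leaves $\beta_W$ undetermined, so the learned weights would not reveal which variables matter. The bottleneck tilts this flat direction toward zero.

### 4.1 Proposed approach

Let $K_\beta(x,x')=\exp(-\|\beta\circ(x-x')\|_p^p)$, and let $X'$ be an independent copy of $X$. There is an almost surely unique positive function $u_\beta$ with

$$u_\beta(X)\,\mathbb E\big[K_\beta(X,X')u_\beta(X')\mid X\big]=1. \tag{4}$$

This is the population form of Sinkhorn scaling. It uses no labels and no knowledge of the split $X=(Z,W)$. Let $\tilde{\mathcal K}_\beta$ be the integral operator on $L^2(\mathbb P_X)$ with kernel $u_\beta(x)K_\beta(x,x')u_\beta(x')$, and let $g=\mathbb E[Y\mid X]$. Ridge regression with this kernel has value

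$$\tilde J(\beta)=\mathbb E(Y-g)^2+\lambda\big\langle g,(\tilde{\mathcal K}_\beta+\lambda)^{-1}g\big\rangle .$$

We propose to minimize

$$\tilde J_\gamma(\beta)=\tilde J(\beta)+\gamma V(\beta). \tag{5}$$

**Theorem 5. Invariance with a bottleneck.** *Let $\lambda,\gamma>0$, and let $W$ have any law allowed by Assumption 1.*

- ***Denoising.** Every stationary point of $\tilde J_\gamma$ has $\beta_W=0$. Along gradient flow, each noise weight satisfies $\beta_j(t)=\beta_j(0)e^{-2\gamma\mathsf{Var}(X_j)t}$.*
- ***Recovery at stationary points.** Let $p=1$. Suppose the coordinates of $Z$ are bounded and mutually independent, and each $\mathbb E[Y\mid Z_j]$ is nonconstant. Then every stationary point is supported on exactly the coordinates of $Z$.*
- ***Recovery at global minimizers.** Suppose $Z$ is bounded and $g$ is not a function of a proper subset of its coordinates. For all sufficiently small $\lambda$ and $\gamma$, every global minimizer is supported on exactly the coordinates of $Z$.*

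**Significance of Theorem 5 and remarks.** The first part holds for both kernels and does not require the point to be predictive. The decay rate is independent of the signal and of the initial weights.

The other two parts show that the signal is retained. For $J$, Ruan et al. (2025) recover independent main effects at stationary points in a bounded region, for small $\lambda$. The second part needs neither restriction. Thus, with bounded independent main effects, every stationary point of (5) selects exactly the right variables, for all $\lambda,\gamma>0$ and all independent noise.

## 5 Extensions, limitations, and future work

**Extension to matrices and other kernels.** The proof of the first part of Theorem 4 applies to every translation-invariant kernel with a positive spectral density. It also applies to the model $f(UX)$ with a learned matrix $U$. Theorem 5 uses the product form of the kernel, and we do not know an analogue for a full matrix.

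**On the scope of the results.** Like Theorem 1, our results concern population objectives. We prove no finite-sample bound for (5) and report no experiments. The counterexamples use small $\lambda$, and the constant $c$ comes from a compactness argument. We show that traps exist, but not that a particular initialization reaches them. We also leave open whether a *single* noise variable can trap the Gaussian kernel.

## 6 Conclusion

Stationary points of kernel feature learning need not discard independent noise. They do so for self-decomposable noise, but simple categorical noise creates deep traps that survive a variance bottleneck. Normalizing the kernel makes the fit invariant to the noise weights. The same bottleneck then removes every independent noise at every stationary point.

## A Appendix

**Organization.** Section A.1 fixes notation and lists standard facts. Sections A.2 to A.5 prove Theorems 2 to 5, each after the lemmas it needs. Section A.6 discusses related works.

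### A.1 Notations and preliminaries

Put $b_j=|\beta_j|^p$, and write the kernel as $K_b(x,x')=\exp(-\sum_jb_j|x_j-x_j'|^p)$. Let $\mathcal H_b$ be its RKHS and $\mathcal K_b$ its integral operator on $L^2(\mathbb P_X)$. With $g=\mathbb E[Y\mid X]$,

$$J=\min_{f\in\mathcal H_b}\mathbb E(Y-f(X))^2+\lambda\|f\|^2=\mathbb E(Y-g)^2+\lambda\langle g,(\mathcal K_b+\lambda)^{-1}g\rangle. \tag{6}$$

We use four standard facts.

**(F1)** The minimizer in (6) is unique, and $f(x)=\lambda^{-1}\mathbb E[(Y-f(X))K_b(X,x)]$.

**(F2)** $\mathcal H_b$ is the tensor product of the spaces for $Z$ and $W$. Hence $\|f_1\otimes f_2\|=\|f_1\|\|f_2\|$. Fixing one argument of $f$ does not increase its norm. Neither does integrating one argument against a signed measure of total variation at most one.

**(F3)** $J$ is continuous in $b$. Where $b_j>0$, the derivatives of $K_b$ in $b_j$ are bounded, locally uniformly in $b$, and

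$$\partial_{b_j}J=-\lambda\langle h,(\partial_{b_j}\mathcal K_b)h\rangle,\qquad h=(\mathcal K_b+\lambda)^{-1}g.$$

In particular, $J$ is continuously differentiable where all $\beta_j\neq0$.

**(F4)** If all $b_j>0$, then $\mathcal H_b$ is dense in $L^2$ of every probability measure. Equivalently, $\iint K_b\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.

For a finite set $A$ of noise values, let $M_A(b)$ be the least squared norm of a function equal to $1$ on $A$. If the kernel matrix $K$ on $A$ is invertible, then $M_A=\mathbf 1^{\mathsf T}K^{-1}\mathbf 1$. By Cauchy–Schwarz, for all nonzero weights $w$ on $A$,

$$M_A\ge\frac{(\sum_xw_x)^2}{w^{\mathsf T}Kw}. \tag{7}$$

### A.2 Proof of Theorem 2: failure with two noise variables

Write the noise weights as $(b_1,b_2)=t(1+\delta,1-\delta)$ with $|\delta|\le1/2$. Put $B=\mathsf{diag}(1+\delta,1-\delta)$.

**Lemma 1.** *Let $v$ be weights on a finite set $A\subset\mathbb R^2$ with $\sum v_x=0$, $\sum v_xx=0$ and $Q=\sum v_xxx^{\mathsf T}\ne0$. Put $\tau_1=\mathsf{tr}(BQ)$ and $\tau_2=\mathsf{tr}(BQBQ)>0$. As $t\to0$, uniformly in $\delta$,*

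$$M_A\ge1+\frac{\tau_1^2}{2\tau_2}-O(t).$$

**Proof of Lemma 1.** Let $q(x,x')=(x-x')^{\mathsf T}B(x-x')$, so that $K=1-tq+t^2q^2/2+O(t^3)$. Fix $x_0\in A$. Expanding $q$ and using the two vanishing moments of $v$ gives

$$\sum_xv_xq(x,x_0)=\tau_1,\qquad \sum_{x,x'}v_xv_{x'}q=0,\qquad \sum_{x,x'}v_xv_{x'}q^2=2\tau_1^2+4\tau_2 .$$

Take $w=\mathbf 1_{x_0}+(\alpha/t)v$. Then $\sum w_x=1$ and

$$w^{\mathsf T}Kw=1-2\alpha\tau_1+\alpha^2(\tau_1^2+2\tau_2)+O(t).$$

With $\alpha=\tau_1/(\tau_1^2+2\tau_2)$, this equals $2\tau_2/(\tau_1^2+2\tau_2)+O(t)$. Now apply (7). $\square$

**Proof of Theorem 2.** Write $M=M_{A_\eta}$. We build a box on whose boundary $M$ exceeds its value at an interior point.

*The faces $\delta=\pm1/2$.* Put weight $1/2$ on $(\pm1,0)$ and $-1/2$ on $(0,\pm1)$. Then $Q=\mathsf{diag}(1,-1)$, $\tau_1^2=1$ and $\tau_2=5/2$, so Lemma 1 gives $M\ge6/5-O(t)$. These four points do not depend on $\eta$. Hence there is $t_2>0$, independent of $\eta$, such that $M\ge1.1$ on both faces for all $t\in(0,t_2]$.

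*The face $t=t_2$.* Equal weights on $(\pm1,0)$ in (7) give

$$M\ge\frac{2}{1+e^{-4b_1}}\ge\frac{2}{1+e^{-2t_2}}>1.$$

Let $m=\min\{1.1,\ 2/(1+e^{-2t_2})\}$.

*An interior point.* Choose $t_0\in(0,t_2)$ with $e^{4t_0}<m$. For $\eta=0$, the set $A_\eta$ is a regular octagon. At $(t,\delta)=(t_0,0)$ its kernel matrix has constant row sums. So $M$ is the reciprocal of the average entry, which gives $M\le e^{4t_0}$. By continuity, we can fix $\eta>0$ such that $m':=M(t_0,t_0)<m$.

*The face $t=t_1$.* Put weight $1/4$ on the four outer points and $-1/4$ on the four inner points. Then $Q$ is a nonzero multiple of the identity, and $\tau_1^2/(2\tau_2)=1/(1+\delta^2)\ge4/5$. By Lemma 1, there is $t_1\in(0,t_0)$ with $M\ge1.1$ on this face.

*Adding the signal.* Let $b_0$ be the weight of $Z$, and define

$$\Lambda(b)=\min\{\|f\|^2:\ f\in\mathcal H_b,\ f(X)=Y\text{ a.s.}\},$$

with $\Lambda=\infty$ if there is no such $f$. By (6), $J/\lambda$ increases to $\Lambda$ as $\lambda\downarrow0$. Indeed, if the limit is finite, the minimizers are bounded in norm and any weak limit point interpolates.

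A Fourier computation shows that $g(z)=e^{-z^2}$ has squared norm $b_0/\sqrt{2b_0-1}$ for $b_0>1/2$. This equals $1$ at $b_0=1$, and $5/3$ at $b_0=5/9$ and $b_0=5$. Fixing $z=0$, or fixing a noise value, (F2) gives

$$\Lambda\ge\max\Big\{M(b_1,b_2),\ \frac{b_0}{\sqrt{2b_0-1}}\Big\}.$$

Multiplying $g$ by the optimal interpolant of $1$ on $A_\eta$ gives $\Lambda(1,t_0,t_0)\le m'$.

Consider the compact box $b_0\in[5/9,5]$, $t\in[t_1,t_2]$, $|\delta|\le1/2$. On its boundary, $\Lambda\ge m>m'$. The open sets $\{J/\lambda>m'\}$ grow as $\lambda\downarrow0$ and together cover the boundary. So one of them covers it.

For all smaller $\lambda$, we have $J>\lambda m'$ on the boundary, while $J\le\lambda m'$ at $(1,t_0,t_0)$. The minimizer of $J$ on the box is therefore interior. It is a local minimizer with all weights nonzero, and it is predictive once $\lambda m'<\mathbb EY^2$.

*Perturbations.* For fixed $\lambda$, the gap between the boundary and the interior is strict. So it survives any uniformly small change of the objective on the box. Adding $\gamma V$ with small $\gamma$ is such a change. Adding a small Gaussian to $W$ is another, because all minimizers in (6) have $\|f\|^2\le1/\lambda$ and are thus uniformly bounded and Lipschitz for $b$ in the box. $\square$

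### A.3 Proof of Theorem 3: impossibility of guaranteed denoising

Put $\rho_{k,i}=e^{-b_{k,i}}$. For $\rho\in[0,1]^{11}$ and a set $P$ of variables, write $\rho^P=\prod_{k\in P}\rho_k$. Define eight functions of the pattern:

$$v_0(P)=\rho^P,\qquad v_k(P)=\mathbf 1\{k\in P\}\,\rho^{P\setminus\{k\}}\quad(k=1,\dots,7).$$

Define also

$$\Delta(\rho)=\min_{a\in\mathbb R^8}\ \mathbb E_P\Big(1-\sum_{k=0}^7a_kv_k(P)\Big)^2\in[0,1].$$

This function does not depend on $n$. Let $\rho^*=(1/2,\dots,1/2)$.

**Lemma 2.** *Let $\boldsymbol\rho=(\rho_{k,i_k})_{k\le11}$, which is random through the categories. Every $F$ in the RKHS of the noise satisfies*

$$\mathbb E\,\Delta(\boldsymbol\rho)\le2\,\mathbb E(1-F(W))^2+2^{12}\|F\|^2/n^2 .$$

*If every $\rho_{k,i}=1/2$, then some $F$ with $\|F\|^2\le900n$ equals $1$ on the support of $W$.*

**Proof of Lemma 2.** For variable $k$, map "missing" to $e_0$. Map category $i$ to $\rho_{k,i}e_0+\sqrt{1-\rho_{k,i}^2}\,e_i$, where the $e_i$ are orthonormal. The inner products of these vectors are the kernel values for this variable, for both $p=1$ and $p=2$. Their tensor product over $k$ is therefore a feature map on the support of $W$.

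So each $F$ has a coefficient tensor $C$ with $\|C\|\le\|F\|$ and

$$F(W)=\sum_{R\subseteq P}\boldsymbol\rho^{P\setminus R}\prod_{k\in R}\sqrt{1-\boldsymbol\rho_k^2}\ \ C_R\big((i_k)_{k\in R}\big). \tag{8}$$

Conversely, each $C$ gives such an $F$ with $\|F\|\le\|C\|$.

Let $F_0$ collect the terms with $R=\emptyset$ or $R=\{k\}$, $k\le7$. Given the categories, $F_0$ is a linear combination of $v_0,\dots,v_7$. Hence $\mathbb E(1-F_0)^2\ge\mathbb E\Delta(\boldsymbol\rho)$.

For every other $R$, the index $(i_k)_{k\in R}$ is uniform on at least $n^2$ values, so $\mathbb EC_R^2\le\|C_R\|^2/n^2$. There are at most $2^{11}$ sets $R$, and the factors in front of $C_R$ lie in $[0,1]$. Thus

$$\mathbb E(F-F_0)^2\le2^{11}\|F\|^2/n^2 .$$

The first claim follows from $(1-F_0)^2\le2(1-F)^2+2(F-F_0)^2$.

For the second claim, take $C_\emptyset=16$ and $C_{\{k\}}\equiv16/\sqrt3$ for $k\le7$. Set all other coefficients to zero. Then (8) becomes the left side of (3), and $\|C\|^2=256+7n\cdot256/3\le900n$. $\square$

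**Lemma 3.** *The point $\rho^*$ is an isolated zero of $\Delta$.*

**Proof of Lemma 3.** By (3), $\Delta(\rho^*)=0$. Suppose $\Delta(\rho)=0$ with $\rho$ near $\rho^*$, and put $x_k=1/\rho_k$. Dividing by $\rho^P$, we find numbers $a_0',\dots,a_7'$ with

$$x^{S\cup T}=a_0'+\sum_{k\in S}a_k'$$

for every allowed pattern.

Patterns of type $(3,3)$ with the same $S$ force $x_8=\dots=x_{11}=:y$. Types $(0,4)$ and $(1,4)$ give $a_0'=y^4$ and $a_k'=y^4(x_k-1)$. Type $(3,3)$ then reads

$$x_ix_jx_k=y(x_i+x_j+x_k-2)\qquad\text{for distinct }i,j,k\le7 .$$

Subtracting the equations for $\{i,j,k\}$ and $\{i,j,l\}$ gives $(x_k-x_l)(x_ix_j-y)=0$. Near $\rho^*$ we have $x_ix_j\approx4$ and $y\approx2$. So $x_1=\dots=x_7=:x$ and $y=x^3/(3x-2)$.

Type $(7,0)$ gives $x^7=y^4(7x-6)$, that is,

$$(3x-2)^4=x^5(7x-6).$$

This polynomial equation has finitely many roots. Near $2$ its only root is $x=2$, which gives $y=2$. $\square$

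A path can change the weights of one category at a time. We must therefore also control points where one coordinate of $\rho$ is far from $1/2$. For $r\ge0$, let $\mathcal C_r$ be the set of $\rho\in[0,1]^{11}$ with at least ten coordinates within $r$ of $1/2$.

**Lemma 4.** *There are $r\in(0,1/4]$ and $\Delta_0>0$ such that:*

- *$\Delta>0$ on $\mathcal C_r\setminus\{\rho^*\}$;*
- *$\Delta(\rho)\ge\Delta_0$ whenever $\rho\in\mathcal C_r$ and $\|\rho-\rho^*\|_\infty\ge r/4$.*

**Proof of Lemma 4.** Take $\rho\in\mathcal C_0$. We show that $v_0,\dots,v_7$ are linearly independent, and that $\Delta(\rho)=0$ only if $\rho=\rho^*$. By symmetry there are two cases.

*Case 1: the free coordinate is $\rho_1$.* On types $(0,4)$ and $(1,4)$, the combination $\sum a_kv_k$ takes the values $a_0/16$ and $(\rho_ka_0+a_k)/16$. These determine $a$, so the eight functions are independent. If these values all equal $1$, then $a_0=16$ and $a_k=16(1-\rho_k)$. The value on a pattern with $S=\{1,2,3\}$ is then $1/2+\rho_1$. It equals $1$ only if $\rho_1=1/2$.

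*Case 2: the free coordinate is $\rho_8$.* Suppose $\sum a_kv_k=0$. Type $(3,3)$ with $8\notin T$ gives $a_0+2\sum_{k\in S}a_k=0$ for all triples $S$. So $a_1=\dots=a_7$ and $a_0+6a_1=0$. Type $(7,0)$ gives $a_0+14a_1=0$. Hence $a=0$, and the functions are independent. Next, compare two patterns of type $(3,3)$ with the same $S$, one with $8\in T$ and one without. The value of any combination on the first is $2\rho_8$ times its value on the second. Both can equal $1$ only if $\rho_8=1/2$.

Linear independence makes $\Delta$ continuous on a neighborhood of $\mathcal C_0$. By the two cases and Lemma 3, $\rho^*$ is the only zero of $\Delta$ in some smaller neighborhood. Since $\mathcal C_0$ is compact, this neighborhood contains $\mathcal C_r$ for some $r\in(0,1/4]$. Let $\Delta_0$ be the minimum of $\Delta$ on the compact set $\mathcal C_r\cap\{\|\rho-\rho^*\|_\infty\ge r/4\}$. $\square$

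Define $\psi(x)=\min\{1,|x-1/2|/r\}$, and

$$D(\beta)=\max_k\ \mathbb E\,\psi(\rho_{k,i_k}),\qquad c=\frac{\Delta_0}{3\cdot2^{11}} .$$

The function $D$ is continuous in $\beta$.

**Lemma 5.** *If $\lambda n^2\ge2^{11}$ and $D(\beta)=1/2$, then $J(\beta)\ge c$.*

**Proof of Lemma 5.** Each coordinate of $\boldsymbol\rho$ has $\mathbb E\psi\le1/2$, so it is within $r$ of $1/2$ with probability at least $1/2$. The coordinate that attains the maximum has $\mathbb E\psi=1/2$, so $\psi\ge1/4$ there with probability at least $1/3$. The eleven coordinates are independent. Lemma 4 therefore gives

$$\mathbb E\Delta(\boldsymbol\rho)\ge\frac{\Delta_0}{3\cdot2^{10}}=2c.$$

For $f\in\mathcal H_b$, put $F(w)=\mathbb E[g(Z)f(Z,w)]$. Since $\mathbb E|g|\le1$, (F2) gives $\|F\|\le\|f\|$. Since $\mathbb Eg^2=1$, Cauchy–Schwarz gives $(1-F(w))^2\le\mathbb E(g(Z)-f(Z,w))^2$. By Lemma 2,

$$\mathbb E(Y-f(X))^2+\lambda\|f\|^2\ \ge\ \mathbb E(1-F(W))^2+\lambda\|F\|^2\ \ge\ \tfrac12\mathbb E\Delta(\boldsymbol\rho)\ \ge\ c.\qquad\square$$

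**Proof of Theorem 3.** As $\lambda\to0$, we have $\lambda n\to0$ and $\lambda n^2\to\infty$.

*A point with small loss.* Let $\beta^\circ$ have $\beta_Z=1$ and all noise weights equal to $(\log2)^{1/p}$. By (F4), choose a function $f_0$ of $z$ in the RKHS with $\mathbb E(g-f_0)^2\le\epsilon/3$. Multiplying it by the function $F$ from Lemma 2 gives

$$J(\beta^\circ)\le\epsilon/3+900\lambda n\|f_0\|^2.$$

At most seven coordinates of $W$ equal one, so $V(\beta^\circ)\le8$. Hence $J_\gamma(\beta^\circ)\le\epsilon$ for small $\lambda$.

*A stationary point.* Consider nonnegative weights of the following form: $\beta_Z$ for the signal, a common value $\beta'$ for all categories of the small variables, and a common value $\beta''$ for all categories of the large variables. Restrict to $D\le1/2$. This confines $(\beta',\beta'')$ to a compact rectangle in $(0,\infty)^2$. On its boundary $D=1/2$, so $J_\gamma\ge c$ there by Lemma 5.

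At $\beta_Z=0$ the predictor is independent of $Y$, so $J\ge1$. By (6), we also have $J\ge\lambda/(\lambda+\|\mathcal K_b\|)$. Bounding the operator norm by the Hilbert–Schmidt norm,

$$\|\mathcal K_b\|^2\le\mathbb E\,e^{-2b_Z|Z-Z'|^p}\longrightarrow0\qquad\text{as }\beta_Z\to\infty,$$

uniformly in the noise weights. So $J_\gamma$ attains its minimum over this three-parameter region at an interior point $\beta^\dagger$, and $J_\gamma(\beta^\dagger)\le\epsilon$.

The law of $W$ is unchanged when we permute the categories of a variable, the seven small variables, or the four large variables. So the partial derivatives of $J_\gamma$ at $\beta^\dagger$ are equal within each of the two classes of noise coordinates. Their sum over a class is the derivative in $\beta'$ or $\beta''$, which is zero. The derivative in $\beta_Z$ is also zero. By (F3), $\beta^\dagger$ is stationary in the full space.

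*The barrier.* We have $D(\beta^\dagger)<1/2$, whereas $D=1$ when $\beta_W=0$. Every continuous path between them meets $\{D=1/2\}$, where Lemma 5 applies.

*Failure under shift.* At $\beta^\dagger$, all $\rho_{k,i}\le3/4$. The all-ones vector differs from each point in the support of $W$ in at least $4n^2$ coordinates. By (F1), the fitted predictor there has absolute value at most $\lambda^{-1}(3/4)^{4n^2}$. This is at most $\epsilon$ for small $\lambda$, so the risk is at least $(1-\epsilon)^2$. $\square$

**Remark on magnitude.** Let $A$ be the support of $W$, and give all coordinates the weight $b_j=t$. Then $M_A$ is the magnitude function of $A$ in the Hamming metric (Leinster, 2013; Meckes, 2015). Lemma 2 gives $M_A\le900n$ at $t=\log2$. At any fixed, slightly smaller $t$, Lemmas 2 and 4 give $M_A=\Omega(n^2)$. So the magnitude of a subset of the Hamming cube can drop by an arbitrarily large factor when its distances are enlarged.

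### A.4 Proof of Theorem 4: sufficient conditions for denoising

We use the following characterization (Sato, 1999, Theorem 17.5). A self-decomposable law on $\mathbb R^d$ has characteristic function

$$\varphi(\xi)=\exp\int_0^\infty\Psi(e^{-u}\xi)\,du,$$

where $e^{\Psi}$ is the characteristic function of an infinitely divisible random vector $L$, and $\Psi$ is continuous.

**Proof of the first part.** Suppose $\beta_W\ne0$. The vector $U=(0,\beta_W\circ W)$ is self-decomposable and nonconstant, so its $L$ is nonconstant.

If $\mathrm{Re}\,\Psi(\xi)=0$, then $\xi\cdot(L-L')\in2\pi\mathbb Z$ almost surely, where $L'$ is an independent copy of $L$. Such $\xi$ lie in a countable union of hyperplanes. Hence $\mathrm{Re}\,\Psi<0$ almost everywhere.

For $s>0$, write $U$ in law as $e^{-s}U+U_s$, with $U_s$ independent of $(X,Y)$. The characteristic function of $U_s$ is

$$\varphi_s(\xi)=\frac{\varphi(\xi)}{\varphi(e^{-s}\xi)}=\exp\int_0^s\Psi(e^{-u}\xi)\,du .$$

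Let $f\in\mathcal H$ be the minimizer in (1). It is nonzero, because $\beta$ is predictive. Put

$$f_s(x)=\mathbb Ef(x+U_s),\qquad \beta^s=(\beta_Z,e^{-s}\beta_W).$$

The pair $(Y,\beta^s\circ X+U_s)$ has the law of $(Y,\beta\circ X)$. By Jensen's inequality, the risk of $f_s$ at $\beta^s$ is at most the risk of $f$ at $\beta$.

Write $\|f\|_{\mathcal H}^2=\int|\hat f|^2/\kappa$, where $\kappa>0$ is the suitably normalized spectral density of the kernel. Since $|\hat f_s|=|\varphi_s||\hat f|$,

$$J(\beta^s)-J(\beta)\le-\lambda\int\big(1-|\varphi_s|^2\big)\frac{|\hat f|^2}{\kappa}.$$

The integrand is nonnegative, and $(1-|\varphi_s|^2)/s\to-2\,\mathrm{Re}\,\Psi$. By Fatou's lemma,

$$\limsup_{s\downarrow0}\frac{J(\beta^s)-J(\beta)}{s}\le-2\lambda\int|\mathrm{Re}\,\Psi|\,\frac{|\hat f|^2}{\kappa}<0 .$$

Also $V(\beta^s)\le V(\beta)$. So $\beta$ is not stationary, as the direction $-(0,\beta_W)$ shows. $\square$

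**Lemma 6.** *Let $X_j$ be a nonconstant scalar variable, and let $\mathcal K$ be its Laplace kernel operator with weight $b>0$. For $a>0$, put $h=(\mathcal K+a)^{-1}\mathbf 1$. Then $\langle h,(\partial_b\mathcal K)h\rangle<0$.*

**Proof of Lemma 6.** We have $ah=1-F$, where $F$ minimizes $\mathbb E(1-F(X_j))^2+a\|F\|^2$ and

$$\|F\|^2=\tfrac12\int\big(bF^2+F'^2/b\big).$$

Replacing $F$ by $\min\{F,1\}$ increases neither term. By uniqueness, $F\le1$, so $h\ge0$.

By (F1), $F(x)=\mathbb E[h(X_j)e^{-b|X_j-x|}]$. The measure $h\,d\mathbb P_{X_j}$ is nonzero, since otherwise $F=0$ and $ah=1$. It is not a single atom either. If it were, then $F<1$ everywhere away from that atom, so $h>0$ there, and $X_j$ would be constant. Therefore

$$\langle h,(\partial_b\mathcal K)h\rangle=-\mathbb E\big[h(X_j)h(X_j')\,|X_j-X_j'|\,e^{-b|X_j-X_j'|}\big]<0.\qquad\square$$

**Proof of the second part.** Suppose $b_j>0$. By independence, $\mathcal K_b=\mathcal K_{-j}\otimes\mathcal K_j$, and $g$ does not depend on $x_j$. Let $(\sigma_i,e_i)$ be the eigenpairs of $\mathcal K_{-j}$ with $\sigma_i>0$. Put $g_i=\langle g,e_i\rangle$ and $h_i=(\sigma_i\mathcal K_j+\lambda)^{-1}\mathbf 1$. By (F3),

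$$\partial_{b_j}J=-\lambda\sum_i\sigma_ig_i^2\,\langle h_i,(\partial_{b_j}\mathcal K_j)h_i\rangle .$$

Some $g_i$ is nonzero, because $\beta$ is predictive. Lemma 6 with $a=\lambda/\sigma_i$ then gives $\partial_{b_j}J>0$. Shrinking $|\beta_j|$ also decreases $V$, so $\beta$ is not stationary. $\square$

### A.5 Proof of Theorem 5: invariance with a bottleneck

We use the existence and uniqueness of Schrödinger potentials (Csiszár, 1975; Rüschendorf and Thomsen, 1993; see Nutz, 2022, Chapter 4). Let $\mathbb P$ be a law on $\mathbb R^d$, and let $C\ge0$ be integrable under $\mathbb P\otimes\mathbb P$. Then exactly one coupling of $\mathbb P$ with itself has a density of the form $u_1(x)u_2(x')e^{-C(x,x')}$ with $u_1,u_2>0$. These factors are almost surely unique up to reciprocal constants.

For symmetric $C$, uniqueness lets us take $u_1=u_2$. Applied to $C=-\log K_\beta$, this gives (4).

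**Lemma 7.** *The operator $\tilde{\mathcal K}_\beta$ satisfies $0\preceq\tilde{\mathcal K}_\beta\preceq I$ and $\tilde{\mathcal K}_\beta\mathbf 1=\mathbf 1$. If $X$ splits into two independent blocks, then $\tilde{\mathcal K}_\beta$ is the tensor product of the normalized operators of the blocks.*

**Proof of Lemma 7.** By (4), the operator is a symmetric Markov operator. So it fixes $\mathbf 1$ and has norm one. It is positive semidefinite because its kernel is.

For independent blocks, both $K_\beta$ and the law of $X$ factor. The product of the two scaling functions then solves (4), and it equals $u_\beta$ by uniqueness. $\square$

**Lemma 8.** *Let $X_j$ be bounded, and let $\tilde{\mathcal K}_j(b)$ be its normalized Laplace operator with weight $b$. For every nonzero $h\in L^2(\mathbb P_{X_j})$,*

$$\liminf_{b\downarrow0}\ b^{-1}\langle h,\tilde{\mathcal K}_j(b)h\rangle>0 .$$

**Proof of Lemma 8.** Let $R$ be the diameter of the support, so that the kernel lies in $[e^{-bR},1]$. By (4),

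$$1/\mathbb Eu_b\le u_b\le e^{bR}/\mathbb Eu_b .$$

Taking expectations gives $1\le(\mathbb Eu_b)^2\le e^{bR}$. Hence $u_b\to1$ uniformly as $b\downarrow0$.

The Fourier representation of the Laplace kernel gives

$$b^{-1}\langle h,\tilde{\mathcal K}_j(b)h\rangle=\int\frac{\big|\mathbb E[h(X_j)u_b(X_j)e^{i\xi X_j}]\big|^2}{\pi(b^2+\xi^2)}\,d\xi .$$

By Fatou's lemma, the lower limit is at least $\int|\mathbb E[h(X_j)e^{i\xi X_j}]|^2/(\pi\xi^2)\,d\xi$. This is positive, because $h\,d\mathbb P_{X_j}$ is a nonzero measure. $\square$

**Proof of Theorem 5.**

*Denoising.* By Assumption 1, $g$ depends only on $z$. By Lemma 7, $\tilde{\mathcal K}_\beta=\tilde{\mathcal K}_Z\otimes\tilde{\mathcal K}_W$ and $\tilde{\mathcal K}_W\mathbf 1=\mathbf 1$. Hence

$$(\tilde{\mathcal K}_\beta+\lambda)^{-1}(g\otimes\mathbf 1)=\big((\tilde{\mathcal K}_Z+\lambda)^{-1}g\big)\otimes\mathbf 1 .$$

So $\tilde J$ does not depend on $\beta_W$. For each noise coordinate,

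$$\partial_{\beta_j}\tilde J_\gamma=2\gamma\,\mathsf{Var}(X_j)\,\beta_j .$$

Both claims of the first part follow.

*Recovery at stationary points.* Suppose $\beta_j=0$ for a coordinate of $Z$. Raise this weight to $b>0$ and keep the others fixed. By Lemma 7, the operator is $\tilde{\mathcal K}_j(b)\otimes\tilde{\mathcal K}_{-j}$. Moreover, $\tilde{\mathcal K}_j(0)$ is the projection onto constants, and $\tilde{\mathcal K}_j(b)\succeq\tilde{\mathcal K}_j(0)$.

Let $\mathcal M$ be the space of mean-zero functions of $X_j$ alone. For every $b$, both $\mathcal M$ and $\mathcal M^\perp$ are invariant under the operator. The projection of $g$ onto $\mathcal M$ is $h=\mathbb E[Y\mid X_j]-\mathbb EY$, which is nonzero.

The contribution of $\mathcal M^\perp$ to $\tilde J$ at $b$ is at most its contribution at $0$, since inversion reverses the operator order. The contribution of $\mathcal M$ is $\|h\|^2$ at $0$. At $b$ it is

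$$\lambda\big\langle h,(\tilde{\mathcal K}_j(b)+\lambda)^{-1}h\big\rangle\le\|h\|^2-\frac{\langle h,\tilde{\mathcal K}_j(b)h\rangle}{1+\lambda},$$

where we used $\tilde{\mathcal K}_j(b)\preceq I$. By Lemma 8, $\tilde J$ falls by at least a positive multiple of $b$ for small $b$. The penalty rises by only $\gamma b^2\mathsf{Var}(X_j)$. So the point is not stationary. Together with the first part, this proves the second.

*Recovery at global minimizers.* Let $\sigma^2=\mathbb E(Y-g)^2$ and $\omega=\min_j\mathbb E(g-\mathbb E[g\mid Z_{-j}])^2>0$.

If $\beta_j=0$ for a coordinate of $Z$, then by uniqueness in (4) the normalized kernel does not involve $z_j$. The fitted predictor is then a function of $Z_{-j}$. Its risk is at most $\tilde J$, so $\tilde J\ge\sigma^2+\omega$.

At $\beta=(\mathbf 1,0)$, the operator $\tilde{\mathcal K}_Z$ is injective by (F4). So $\tilde J\to\sigma^2$ there as $\lambda\to0$. For small $\lambda$ and $\gamma$, this point has $\tilde J_\gamma<\sigma^2+\omega$. A global minimizer therefore keeps every coordinate of $Z$, and by the first part it keeps no other. $\square$

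**Remark on existence.** The two recovery statements are not vacuous. For bounded $Z$, the scaling functions of $Z$ are uniformly bounded above and below, and equicontinuous, locally in $\beta$. This follows from (4), as in Lemma 8. By uniqueness, they depend continuously on $\beta$, and hence so does $\tilde J$. Under either set of hypotheses no coordinate of $X$ is constant, so $V$ is coercive. Thus $\tilde J_\gamma$ has a global minimizer, which is a stationary point.

### A.6 Related works

#### A.6.1 Denoising in kernel feature learning

The closest work is Ruan et al. (2025). The model, the notion of denoising and the Gaussian theorem are theirs, as is the use of conditional negative definiteness of the Laplace kernel to detect main effects. Lemma 8 is a version of that argument for the normalized kernel.

Jordan et al. (2021) and Chen et al. (2023) study sparsity and low rank that arise without an explicit penalty. Li and Ruan (2025a,b) treat learned matrices and show that gradient flow reduces Gaussian noise. The first part of Theorem 4 extends the Gaussian results in this line of work. We know of no earlier example in which a stationary point of (1) keeps independent noise.

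#### A.6.2 Invariance and bottlenecks

Ahuja et al. (2021) introduced the combination of invariance and a bottleneck for linear prediction across environments. We take from them the roles of the two ingredients and the variance penalty. Their guarantee on generalization concerns global solutions, and their invariance is across environments. Ours concerns stationary points of a nonparametric model in a single environment, and the invariance is with respect to the noise weights.

#### A.6.3 Normalized kernels

In locally normalized smoothers, the kernel factor of an independent variable cancels in the population limit (Hall et al., 2007). Pairwise objectives that do not fit a predictor also penalize independent variables automatically (Liu and Ruan, 2020). Doubly stochastic scaling is due to Sinkhorn (1964) and is used in spectral clustering (Zass and Shashua, 2006). We use it to obtain the same cancellation inside ridge regression.

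#### A.6.4 Flat limits and magnitude

Lemma 1 is an elementary flat-limit computation of the kind studied by Driscoll and Fornberg (2002) and Barthelmé and Usevich (2021). The description of magnitude as the cost of interpolating a constant is due to Meckes (2015). Our counterexamples rest on the fact that this cost need not increase with scale.
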